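\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\Z{\mathbb{Z}}
\newcommand\nxt{\mathrm{next}}
\newcommand\ptr[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill $\Box$\medskip}

\begin{document}

\title{Pavlovian Populations Need Only One Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a population protocol, anonymous finite-state agents meet in pairs and must
agree on the value of a predicate of their inputs. The protocol is Pavlovian if
each meeting is a round of a two-player game, after which a winner keeps its
strategy and a loser adopts a best response. Bournez, Chalopin, Cohen, Koegler
and Rabie obtained all semi-linear predicates by playing several games in
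parallel, and conjectured that one game is not enough.

We disprove this conjecture. Every semi-linear predicate is computed by a single
game, in which moreover the two players always receive the same payoff and best
responses are unique. Any protocol with $s$ states can be replaced by such a game
with at most $3s^2$ strategies. For nondeterministic protocols, this quadratic
cost is optimal in the worst case.

We also show that a single symmetric game, with ties allowed among best
responses, computes any given semi-linear predicate if one leader is added.
Without a leader, no symmetric game counts modulo $3$, even on large populations
only.
\end{abstract}

\section{Introduction}

Population protocols \cite{AADFP} describe what a crowd of identical finite
automata can compute when a fair adversary decides which pairs meet. The answer
is known exactly: they compute the semi-linear predicates \cite{AADFP,AAE06}.

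The rules of such a protocol are arbitrary. It is natural to ask what remains
when the agents only react to payoffs. Bournez, Chalopin, Cohen, Koegler and
Rabie \cite{BCCKR} studied this question for the \textit{PAVLOV} behavior. States
are the strategies of a two-player game, and an agent whose payoff falls below a
threshold switches to a best response to its opponent. The restriction is severe,
since the new state of an agent that switches carries no trace of its old one.

The main theorem of \cite{BCCKR} says that every semi-linear predicate is
computed by a Pavlovian \emph{multi-protocol}. There the agents play one game for
each threshold or modulo predicate of a boolean combination, and they win or lose
each game separately. The authors conjectured that a single game cannot compute
all semi-linear predicates, and suggested the disjunction of two modulo
predicates as an obstacle. They also expected asymmetric games to be necessary.

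We prove that one game is always enough. Instead of combining games for basic
predicates, we simulate an arbitrary population protocol. The resulting game has
unique best responses and gives equal payoffs to its two players. Its size is at
most quadratic in the number of states of the protocol, and we give a matching
lower bound for nondeterministic protocols. We then show that asymmetry can be
traded for one leader, provided that best responses may be tied, and that the
leader cannot be removed.

Sections \ref{sec:pp}, \ref{sec:games} and \ref{sec:gamepp} fix the definitions
of protocols, games and Pavlovian dynamics. The results are stated in Section
\ref{sec:main}. Section \ref{sec:sim} contains the simulation, Section
\ref{sec:size} the lower bound, and Section \ref{sec:sym} the study of symmetric
games.

\medskip
\noindent\textbf{Related Works.}
The \textit{PAVLOV} behavior, or \textit{WIN-STAY, LOSE-SHIFT}, comes from the
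study of the iterated Prisoners' Dilemma \cite{NS}. It was brought to population
protocols, for symmetric games, by Bournez, Chalopin, Cohen and Koegler
\cite{BCCK08,BCCK09}. The closest work to ours is \cite{BCCKR}, which computes
each threshold predicate and each modulo predicate by one asymmetric game. We
know of no later progress on its conjecture. Alistarh et al.\ \cite{ACKL} also
consider games in population protocols, but their subject is convergence to
equilibria.

We borrow two devices from \cite{BCCKR}. The first is to let both players lose at
once, so that each takes over the information of the other. The second is the
three-valued payoff matrix of Proposition \ref{prop:spec}. Preparing a transition
by steps that can be undone is a familiar technique for unrestricted protocols.
Blondin, Esparza and Jaax \cite{BEJ} use it to simulate meetings of more than two
agents. Our contribution is to carry out such a preparation with best responses
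alone. Known results on silent protocols \cite{BEJM} and on succinct protocols
\cite{BEGHJ} then transfer to games.

For symmetric games, \cite[Theorem 3]{BCCK09} states, under a slightly different
switching rule, that $[x_\sigma\ge 3]$ is not computable. Its argument moves pairs
of agents in lockstep in populations of sizes $2$ and $4$. Our negative result on
symmetric games adapts that argument to tied best responses and to arbitrarily
large populations. Leaders are a standard addition to the model \cite{AAE08}. We
are not aware of an earlier universality result for symmetric games with a
leader.

\section{Population Protocols}\label{sec:pp}

A \emph{protocol} $P=(Q,\Sigma,\iota,\omega,\delta)$ has finite sets $Q$ of states
and $\Sigma$ of input symbols, an input map $\iota:\Sigma\to Q$, an output map
$\omega:Q\to\{0,1\}$, and a set $\delta\subseteq Q^4$ of \emph{rules}, written
$pq\to p'q'$. The first agent of a rule is the \emph{initiator} and the second is
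the \emph{responder}. A pair with no listed rule is left unchanged. As in
\cite{BCCKR}, several rules may have the same left-hand side. If this never
happens, $P$ is \emph{deterministic}. A rule is \emph{effective} if the multisets
$\{p,q\}$ and $\{p',q'\}$ differ.

An \emph{input} is a multiset $X$ of $n\ge2$ symbols, and $x_\sigma$ denotes the
multiplicity of $\sigma$ in it. A \emph{configuration} is a multiset of states.
The initial configuration for $X$ is $\iota(X)$. In a protocol \emph{with one
leader}, it contains one more agent, whose state does not depend on $X$. Protocols
have no leader unless we say otherwise.

We write $C\to C'$ if applying a rule to two agents of $C$ gives $C'$. An infinite
execution $C_0\to C_1\to\cdots$ is \emph{fair} if the set of configurations that
occur infinitely often is closed under $\to$. It \emph{stabilizes to} $\beta$ if,
from some point on, all agents have output $\beta$. The protocol \emph{computes} a
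predicate $\psi$ if, for each input $X$, all fair executions from the initial
configuration stabilize to $\psi(X)$. It is \emph{silent} if all these executions
reach a configuration to which no effective rule applies.

A predicate is \emph{semi-linear} if it is a boolean combination of threshold
predicates $[\sum a_\sigma x_\sigma\ge k]$ and modulo predicates
$[\sum a_\sigma x_\sigma\equiv b \bmod k]$ with integer coefficients.

\begin{theorem}[\cite{AADFP,AAE06,BEJM}]\label{th:known}
Every predicate computed by a population protocol is semi-linear. Every
semi-linear predicate is computed by a silent population protocol.
\end{theorem}

A configuration is \emph{$\beta$-stable} if all agents have output $\beta$ in every
configuration reachable from it. We use the following standard criterion, whose
proof is recalled in Appendix \ref{app:fair}.

\begin{proposition}\label{prop:fair}
All fair executions from $C_0$ stabilize to $\beta$ if and only if every
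configuration reachable from $C_0$ can reach a $\beta$-stable configuration.
\end{proposition}

\section{Game Theory}\label{sec:games}

A \emph{game} consists of a finite set $S$ of strategies and two real matrices $A$
and $B$ indexed by $S\times S$. When the initiator plays $p$ and the responder
plays $q$, they receive $A_{p,q}$ and $B_{p,q}$ respectively. The set $BR_A(q)$ of
\emph{best responses} of the initiator consists of the $p$ that maximize $A_{p,q}$.
Likewise, $BR_B(p)$ consists of the $q$ that maximize $B_{p,q}$.

The game has \emph{common payoffs} if $A=B$. The two players then have the same
interests, though their roles may differ. The game is \emph{symmetric} if $B$ is
the transpose of $A$. A player using $p$ against $q$ then receives $A_{p,q}$ in
either role, and we write $BR$ for $BR_A=BR_B$.

\section{From Games To Population Protocols}\label{sec:gamepp}

\begin{definition}[Pavlovian Protocol \cite{BCCKR}]\label{def:pav}
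Fix a game and a threshold $\Delta$. A player \emph{loses} if its payoff is less
than $\Delta$. A \emph{Pavlovian protocol} of the game has state set $S$, arbitrary
input and output maps, and all the rules $pq\to p'q'$ such that
\begin{itemize}
\item $p'\in BR_A(q)$ if the initiator loses, and $p'=p$ otherwise;
\item $q'\in BR_B(p)$ if the responder loses, and $q'=q$ otherwise.
\end{itemize}
\end{definition}

If best responses are unique, the protocol is deterministic. A
\emph{multi-protocol} \cite{BCCKR} runs the rules of several games side by side, on
the product of their strategy sets. In \cite{BCCK09}, a loser takes a best
response among the strategies other than its current one. In the games built
below, a losing strategy is never a best response, so our positive results hold
under that convention too.

\medskip
\noindent\textbf{Naming convention.}
When both players lose, each moves to a best response to the old state of the
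other. Configurations are multisets, so we may exchange the names of the two
agents at that moment, and we always do. Each agent is then seen as moving to a
best response to \emph{its own} old state.

\medskip
The next proposition lets us describe symmetric games without matrices.

\begin{proposition}\label{prop:spec}
Let $S$ be a finite set, with a non-empty set $F(p)\subseteq S$ for each $p\in S$.
Give each unordered pair of distinct states at most one instruction, of one of
the following kinds.
\begin{itemize}
\item ``$p$ and $q$ \emph{advance}'', allowed if $q\notin F(p)$ and $p\notin F(q)$.
It replaces $\{p,q\}$ by $\{p',q'\}$, for any $p'\in F(p)$ and $q'\in F(q)$.
\item ``$p$ \emph{converts} $q$'', allowed if $q\notin F(p)$. It replaces $\{p,q\}$
by $\{p,p'\}$, for any $p'\in F(p)$.
\end{itemize}
Let all other pairs stay unchanged. Then these are exactly the steps of a
Pavlovian protocol of a symmetric game with payoffs in $\{-1,0,1\}$.
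\end{proposition}

\begin{proof}
Put $A_{q,p}=1$ if $q\in F(p)$. Put $A_{q,p}=-1$ if $p$ and $q$ advance or if $p$
converts $q$. These cases are disjoint. Put $A_{q,p}=0$ elsewhere, and take
$\Delta=0$. Then $BR(p)=F(p)$. Both players lose in a pair that advances, only the
converted player loses in a conversion, and nobody loses otherwise.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{th:main}
The following properties of a predicate $\psi$ are equivalent:
\begin{enumerate}
\item $\psi$ is semi-linear;
\item $\psi$ is computed by a silent Pavlovian protocol of a single game with common
payoffs and unique best responses;
\item $\psi$ is computed by a Pavlovian protocol of a single game;
\item $\psi$ is computed by a population protocol.
\end{enumerate}
\end{theorem}

The implications $2\Rightarrow3\Rightarrow4$ are immediate, and $4\Rightarrow1$ is
part of Theorem \ref{th:known}. The implication $1\Rightarrow2$ follows from
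Theorem \ref{th:known} and part (a) of the next statement.

\begin{theorem}\label{th:size}
\begin{enumerate}
\item[(a)] Let $\psi$ be computed by a protocol $P$ with $s$ states and $t$
effective rules. Then $\psi$ is computed by a Pavlovian protocol $P'$ of a game
with common payoffs, unique best responses, and at most $3\min(s^2,s+2t)$
strategies. If $P$ is silent, so is $P'$.
\item[(b)] For every large enough $s$, there is a predicate, over an alphabet
depending on $s$, that is computed by a nondeterministic protocol with at most $s$
states and by no Pavlovian protocol with at most $s^2/200$ strategies.
\end{enumerate}
\end{theorem}

Blondin et al.\ \cite[Theorem 2]{BEGHJ} proved that every boolean combination
$\varphi$ of threshold and modulo predicates, with coefficients in binary, is
computed by a leaderless protocol whose number of states is polynomial in the
length of $\varphi$. With Theorems \ref{th:main} and \ref{th:size}(a), this gives
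the following.

\begin{corollary}
The predicates computed by Pavlovian protocols are closed under boolean
operations, and are the same as those computed by Pavlovian multi-protocols. Every
formula $\varphi$ as above is computed by one game whose number of strategies is
polynomial in the length of $\varphi$.
\end{corollary}

By comparison, the multi-protocols of \cite{BCCKR} have a number of states that is
exponential both in the number of basic predicates and in the length of their
coefficients. Our last result concerns symmetric games.

\begin{theorem}\label{th:sym}
\begin{enumerate}
\item[(a)] Every semi-linear predicate is computed, with one leader, by a Pavlovian
protocol of a symmetric game with payoffs in $\{-1,0,1\}$, in which best responses
may be tied.
\item[(b)] Suppose that a Pavlovian protocol of a symmetric game computes $\psi$,
without a leader, on all inputs of size at least $n_0\ge2$. Then, for each symbol
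$\sigma$, the value of $\psi$ on $n$ copies of $\sigma$ is the same for all even
$n\ge n_0$. In particular, $\psi$ is not $[x_\sigma\equiv0\bmod 3]$.
\end{enumerate}
\end{theorem}

\section{Simulation by One Game}\label{sec:sim}

This section proves Theorem \ref{th:size}(a). Let
$P=(Q,\Sigma,\iota,\omega,\delta)$ compute $\psi$.

We begin with the idea. With common payoffs, the two players win or lose
together. An agent in state $p$ that loses has only two possible successors, $f(p)$
as initiator and $g(p)$ as responder. Its partner can decide whether it moves, but
not where. We therefore let each agent hold a \emph{proposal} for its next state
in $P$, and use the payoff to test whether two proposals form a rule. Agents also
need a way to change their proposals. For this, two neutral agents first take
opposite signs. A meeting of opposite signs in one order carries out the
proposals, if they form a rule. A meeting in the other order cancels the attempt
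and changes one proposal. Signs appear and disappear in pairs, so cancelling is
always possible and no agent gets stuck.

\medskip
\noindent\textbf{The protocol.}
For $u\in Q$, let $T(u)$ consist of $u$ and of all states into which some effective
rule turns an agent in state $u$. Fix a cyclic permutation $\nxt_u$ of $T(u)$ with
a single orbit. The set of strategies is
$$S=\{(u,v,\varepsilon): u\in Q,\ v\in T(u),\ \varepsilon\in\{0,+,-\}\}.$$
We call $u$ the \emph{label}, $v$ the \emph{proposal} and $\varepsilon$ the
\emph{sign}. Each effective rule contributes at most two pairs $(u,v)$, so
$|S|\le3\min(s^2,s+2t)$. The symbol $\sigma$ is mapped to
$(\iota(\sigma),\iota(\sigma),0)$, and the output of $(u,v,\varepsilon)$ is
$\omega(u)$. Define $f,g:S\to S$ by
$$
\begin{array}{|c|c|c|}
\hline
p & f(p) & g(p)\\
\hline
(u,v,0) & (u,v,+) & (u,v,-)\\
(u,v,+) & (u,\nxt_u(v),0) & (v,v,0)\\
(u,v,-) & (v,v,0) & (u,v,0)\\
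\hline
\end{array}
$$
Let $L$ be the set of the following ordered pairs $(p,q)$.
$$
\begin{array}{|l|c|c|l|}
\hline
 & p & q & \text{condition}\\
\hline
\text{open} & (u,v,0) & (u',v',0) & \text{an effective rule applies to $uu'$ or $u'u$}\\
\text{cancel} & (u,v,+) & (u',v',-) & \text{none}\\
\text{commit} & (u,v,-) & (u',v',+) & uu'\to vv' \text{ is an effective rule}\\
\hline
\end{array}
$$
The protocol $P'$ has the rules $pq\to g(q)f(p)$ for $(p,q)\in L$, and leaves all
other pairs unchanged. With our naming convention, the initiator moves from $p$ to
$f(p)$ and the responder from $q$ to $g(q)$.

\begin{proposition}\label{prop:game}
$P'$ is a Pavlovian protocol of a game with common payoffs and unique best
responses.
\end{proposition}

\begin{proof}
Take $\Delta=0$ and $A=B=U$, where $U$ equals $-1$ on $L$, has the positive entries
listed below, and equals $0$ elsewhere.
$$
\begin{array}{|c|c|c|c|}
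\hline
p & q & U_{p,q} & \text{condition}\\
\hline
(u,v,+) & (u,\nxt_u(v),0) & 1 & \\
(u,v,0) & (u,v,-) & 1 & \\
(u,v,0) & (u,v,+) & 2 & u\ne v\\
(u,v,-) & (u,v,0) & 2 & u\ne v\\
(v,v,0) & (u,v,+) & 3 & u\ne v\\
(u,v,-) & (v,v,0) & 3 & u\ne v\\
(v,v,0) & (v,v,+) & 4 & \\
(v,v,-) & (v,v,0) & 4 & \\
\hline
\end{array}
$$
No pair occurs in two lines. Each listed pair has exactly one sign equal to $0$,
whereas a pair of $L$ has two or none. Hence $U$ is well defined. Both players lose
on $L$, and neither loses outside $L$.

It remains to see that row $p$ has its unique maximum in column $f(p)$, and that
column $q$ has its unique maximum in row $g(q)$.
\begin{itemize}
\item Row $(u,v,+)$ and column $(u,v,-)$ each have a single positive entry.
\item For $u\ne v$, row $(u,v,0)$ and column $(u,v,0)$ each have two positive
entries, $1$ and $2$.
\item For $u\ne v$, row $(u,v,-)$ and column $(u,v,+)$ each have two positive
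entries, $2$ and $3$.
\item Rows $(v,v,0)$, $(v,v,-)$ and columns $(v,v,0)$, $(v,v,+)$ each contain
exactly one entry $4$.
\end{itemize}
This covers all rows and columns. In each case, the two tables show that the
largest entry is at the position given by $f$ for a row and by $g$ for a column.
\end{proof}

For a configuration $C$ of $P'$, let $\pi(C)$ be the multiset of its labels. Call
$C$ \emph{balanced} if it has as many signs $+$ as signs $-$. Initial
configurations are balanced. Opening creates one sign of each kind, while
cancelling and committing remove one of each. So every reachable configuration is
balanced.

\begin{proposition}\label{prop:lift}
Let $C$ be balanced. The configurations of $P$ reachable from $\pi(C)$ are exactly
the $\pi(C')$ with $C'$ reachable from $C$ in $P'$.
\end{proposition}

\begin{proof}
Opening and cancelling change no label. Committing replaces labels $u,u'$ by
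$v,v'$, where $uu'\to vv'$ is a rule of $P$. This gives one inclusion.

For the other, it suffices to reproduce one application of an effective rule
$uu'\to vv'$ to $\pi(C)$. As $C$ is balanced, we can cancel until all signs are $0$.
Choose distinct agents $x$ and $y$ with labels $u$ and $u'$. They can open in either
order. Let them open and then cancel, with $x$ as initiator both times. Both signs
return to $0$, the proposal of $x$ moves by $\nxt_u$, and that of $y$ is unchanged.
With $y$ as initiator, the same two steps move only the proposal of $y$. Since
$v\in T(u)$ and $v'\in T(u')$, we can bring $x$ to $(u,v,0)$ and $y$ to $(u',v',0)$.

Now let them open with $y$ as initiator. This puts $x$ in $(u,v,-)$ and $y$ in
$(u',v',+)$. They can then commit with $x$ as initiator, and their labels become $v$
and $v'$.
\end{proof}

We can now finish the proof. Let $C$ be reachable in $P'$ on input $X$. By
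Proposition \ref{prop:lift}, $\pi(C)$ is reachable in $P$ on input $X$, so it can
reach a $\psi(X)$-stable configuration $D$. By the same proposition, $C$ can reach
some $C'$ with $\pi(C')=D$, and $C'$ is $\psi(X)$-stable because outputs depend only
on labels. By Proposition \ref{prop:fair}, $P'$ computes $\psi$.

If $P$ is silent, we can choose $D$ so that no effective rule applies to it.
Cancelling all signs in $C'$ then gives a configuration in which no two agents form
a pair of $L$. Such a configuration can be reached from every reachable $C$, so
every fair execution reaches one. Hence $P'$ is silent, and in the end no agent
ever loses. This proves Theorem \ref{th:size}(a), and with it Theorem
\ref{th:main}.

\section{Number of Strategies}\label{sec:size}

This section proves Theorem \ref{th:size}(b), by a counting argument in the style
of Shannon \cite{Sh}. The point is that protocols with $s$ states compute
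$2^{\Omega(s^4)}$ different predicates over one alphabet.

Let $\Sigma$ consist of a symbol $z$ and of \emph{letters} $a_i,b_i,c_i,d_i$ for
$1\le i\le m$. For $H\subseteq\{1,\dots,m\}^4$, let $\psi_H$ hold if $x_z\ge3$, or if
$x_z=2$ and the letters $a_i,b_j,c_k,d_l$ are all present for some
$(i,j,k,l)\in H$. The input $\{z,z,a_i,b_j,c_k,d_l\}$ satisfies $\psi_H$ exactly when
$(i,j,k,l)\in H$. So these are $2^{m^4}$ different predicates.

\begin{proposition}\label{prop:H}
Each $\psi_H$ is computed by a protocol with $8m+4$ states.
\end{proposition}

\begin{proof}
The states are the $4m$ letters, the $4m+3$ \emph{tokens}
$z,y,e,a'_i,b'_i,c'_i,d'_i$, and a state $\top$. Each symbol is its own initial
state, and only $\top$ has output $1$. The rules are
$$
\begin{array}{lll}
a_i\,z\to a_i\,a'_i\qquad & b_j\,z\to b_j\,b'_j\qquad &
a'_i\,b'_j\to c'_k\,d'_l\quad\text{for }(i,j,k,l)\in H\\
c_k\,c'_k\to c_k\,e & d_l\,d'_l\to d_l\,e & e\,e\to\top\top\\
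z\,z\to y\,y & y\,z\to\top\top & \top\,q\to\top\top\quad\text{for every state }q
\end{array}
$$
together with $pq\to zz$ for all tokens $p,q$. Once $\top$ appears, it spreads to all
agents. Until then, letters do not change and there are exactly $x_z$ tokens.

Suppose that $\psi_H$ holds. From any reachable configuration without $\top$, all
tokens can be reset to $z$. Then $\top$ can be produced, by the third line if
$x_z\ge3$ and by the first two lines otherwise.

Conversely, suppose that $\top$ is produced. Then $x_z\ge2$, and we may assume
$x_z=2$. The two tokens enter and leave $y$ together, so $yz\to\top\top$ is never
used. Hence both tokens reach $e$. This requires an earlier application of a rule
to the two tokens. The last such application produced $zz$, $yy$ or some $c'_kd'_l$,
and only in the third case can letters turn the tokens into $e$. So $c_k$ and $d_l$
are present. The rule consumed some $a'_ib'_j$ with $(i,j,k,l)\in H$, so $a_i$ and
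$b_j$ are present too. Thus $\psi_H$ holds.
\end{proof}

The rules of a Pavlovian protocol are determined by four binary relations on its
strategies: where each player loses, and the two best-response relations. Count
also the input map, the output map and the number of strategies. Pavlovian
protocols with at most $N$ strategies then compute at most
$$N\cdot 2^{4N^2}\cdot N^{4m+1}\cdot 2^N$$
predicates over $\Sigma$. For $N=\lfloor m^2/3\rfloor$ this is $2^{(4/9+o(1))m^4}$.
So for large $m$, some $\psi_H$ needs more than $m^2/3$ strategies. Given $s$, take
$m=\lfloor(s-4)/8\rfloor$. Then $8m+4\le s$, and $m^2/3>s^2/200$ when $s$ is large.
This proves Theorem \ref{th:size}(b).

\section{Symmetric Games}\label{sec:sym}

We prove the two parts of Theorem \ref{th:sym}, starting with the obstruction.

\subsection{Case without a leader}

Form a directed graph on the strategies, with an arc from $q$ to $q'$ when
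$A_{q,q}<\Delta$ and $q'\in BR(q)$. Each arc gives a rule $qq\to q'q'$. Let $K$ be a
strongly connected component that is reachable from $\iota(\sigma)$ and that no arc
leaves. Fix $q\in K$. For every even $n$, moving the agents two by two leads from
$n$ copies of $\iota(\sigma)$ to $n$ copies of $q$. Let $\beta_n$ be the value of $\psi$
on $n$ copies of $\sigma$.

If some state of $K$ does not lose against itself, it has no outgoing arc, and so
$K=\{q\}$. No agent moves any more, and $\beta_n=\omega(q)$ for all even $n\ge n_0$.

Otherwise $BR(p)\subseteq K$ for all $p\in K$. A population whose states lie in $K$
therefore stays in $K$. Take an even $n\ge n_0$ with $n>|K|$. From $n$ copies of $q$
we can reach a $\beta_n$-stable configuration, and two of its agents have the same
state. These two can follow arcs together to any state of $K$. Hence $\omega$ is
constant on $K$. Every even population can be driven into $K$, so this constant
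equals $\beta_{n'}$ for all even $n'\ge n_0$. This proves Theorem \ref{th:sym}(b).

\subsection{Case with one leader}

Let $P=(Q,\Sigma,\iota,\omega,\delta)$ compute $\psi$, with $\Sigma=\{1,\dots,m\}$. For
all $a,b\in\Sigma$, fix a $\psi(\{a,b\})$-stable configuration $\{u_{ab},v_{ab}\}$ of
$P$ that is reachable from $\{\iota(a),\iota(b)\}$.

Agents again carry states of $P$ as labels. Roles can no longer distinguish
committing from cancelling, so an agent that has made a useless choice must be
reset by another agent. A \emph{pointer} to label $v$ does this for agents with
label $v$. A reset agent makes a new choice when it meets a special agent, the
\emph{catalyst}. The danger is that all pointers disappear or point to absent
labels, and the rules are designed so that one useful pointer always survives. The
leader serves to create the catalyst and the first pointer without losing any
input.

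\medskip
\noindent\textbf{The protocol.}
We use Proposition \ref{prop:spec}. Pointers carry a \emph{tag} in $\Z/5\Z$. Tag $j$
\emph{beats} tag $i$ if $j-i\in\{1,2\}$. Of two distinct tags, exactly one beats the
other, and every tag is beaten by two tags.

The \emph{working states} are as follows. Here $u,v\in Q$, $i$ is a tag, and $\tau$
ranges over the rules $uv\to u'v'$ of $P$.
$$
\begin{array}{|l|c|l|}
\hline
\text{state} & \text{label} & \text{elements of } F\\
\hline
\text{ready state } r(u,i) & u & \text{all } \ptr{u,v,j} \text{ with } v\in Q,\ j\ne i;\\
 & & \nu(u);\ \text{all half-rules with label } u\\
\text{pointer } \ptr{u,v,i} & u & r(v,i)\\
\text{half-rule } \tau^1 & u & \ptr{u',v',0}\\
\text{half-rule } \tau^2 & v & r(v',0)\\
\text{messenger } \nu(u) & u & h_{\omega(u)}\\
\hline
\end{array}
$$
The two states $h_0,h_1$ satisfy $F(h_\beta)=\{h_\beta\}$. The remaining states are
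used for the start-up. In their description, $a,b\in\Sigma$, and $p\mapsto q$ means
$F(p)=\{q\}$:
\begin{gather*}
[a,0]\mapsto[a,1]\mapsto\cdots\mapsto[a,m]\mapsto d(a,1),\\
d(a,1)\mapsto d(a,2)\mapsto\cdots\mapsto d(a,m)\mapsto d(a,1),\\
\ell_0\mapsto\ell_1\mapsto\cdots\mapsto\ell_{m+2}\mapsto z_1\mapsto\cdots\mapsto z_m,\\
F(z_m)=\{\gamma(a,b):a,b\in\Sigma\},\qquad
\gamma(a,b)\mapsto\kappa(a,b)\mapsto\ptr{u_{ab},v_{ab},0}.
\end{gather*}
The states $d(a,b)$ are \emph{dials}, and the $\gamma(a,b)$ are \emph{guesses}. The
\emph{catalysts} are the dials, $h_0$ and $h_1$. We give $[a,0]$ the label $\iota(a)$
and $\kappa(a,b)$ the label $v_{ab}$. No other state outside the table has a label.

The leader starts in $\ell_0$, and an agent with input $a$ starts in $[a,0]$. A state
with label $u$ has output $\omega(u)$, the state $h_\beta$ has output $\beta$, and all
other states have output $0$. The instructions are:
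\begin{enumerate}
\item[(S1)] $\ell_i$ and $[a,i]$ advance, for $0\le i\le m$.
\item[(S2)] $\ell_{m+1}$ and $[b,0]$ advance.
\item[(S3)] $[b,i]$ and any dial advance, for $1\le i<b$.
\item[(S4)] $\ell_{m+2}$ converts every $[b,b]$ and every guess.
\item[(S5)] $z_i$ and any dial advance, for $1\le i\le m$.
\item[(S6)] $\gamma(a,b)$ and $d(a,b)$ advance.
\item[(S7)] $\kappa(a,b)$ converts $\ell_{m+2}$.
\item[(W1)] Any ready state and any catalyst advance.
\item[(W2)] $\ptr{u,v,i}$ converts every non-ready state with label $v$, except the
pointers $\ptr{v,u,j}$ such that $i$ does not beat $j$.
\item[(W3)] $\tau^1$ and $\tau^2$ advance.
\item[(W4)] $\nu(u)$ converts every catalyst other than $h_{\omega(u)}$.
\end{enumerate}
By the exception in (W2), no pointer converts itself and no two pointers convert
each other. So each pair has at most one instruction. No instruction makes a state
of $F(p)$ advance with $p$ or be converted by $p$. Proposition \ref{prop:spec}
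therefore applies.

Fix an input $X$ of size $n$. An ordered pair $(x,y)$ of distinct agents is a
\emph{link} if $x$ is in a state $\ptr{u,v,i}$, and $y$ is either in $r(v,i)$ or in a
state that $\ptr{u,v,i}$ converts. A configuration is \emph{regular} if it consists
of one catalyst and $n$ labelled agents, and contains a link.

\begin{proposition}\label{prop:start}
Any finite execution on input $X$ that has not yet used (S7) can be extended so as
to use it. The configuration just after the first use of (S7) is regular. Its
labels are obtained from $\iota(X)$ by replacing $\iota(a),\iota(b)$ with
$u_{ab},v_{ab}$, where $a$ and $b$ are the inputs of two distinct agents.
\end{proposition}

\begin{proof}
No working state appears before (S7), so only the following steps are possible,
in this order. By $m+1$ uses of (S1), the leader takes one agent, with input $a$
say, to $d(a,1)$. By (S2), it takes a second agent, with input $b$ say, to $[b,1]$,
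and itself enters $\ell_{m+2}$. By $b-1$ uses of (S3), the second agent reaches
$[b,b]$ and the first reaches $d(a,b)$. Then (S4) sends the second agent to $z_1$.

Next, $m$ uses of (S5) take the second agent to an arbitrary guess. Meanwhile the
dial makes a full turn and is back in $d(a,b)$. At this point (S4) may send the
second agent back to $z_1$, and the round is repeated. The only alternative is
(S6), which is available exactly when the guess is $\gamma(a,b)$. After (S6), only
(S7) applies. It leaves a dial, $n-2$ agents in their initial states, and two
agents in $\ptr{u_{ab},v_{ab},0}$ and $\kappa(a,b)$. The last two form a link.
\end{proof}

\begin{proposition}\label{prop:regular}
Every step from a regular configuration leads to a regular configuration. It
either keeps the labels or applies a rule of $P$ to them.
\end{proposition}

\begin{proof}
Each of (S1)--(S7) needs a state that is neither labelled nor a catalyst, so none
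applies. Instructions (W1), (W2) and (W4) keep the labels, and (W3) applies $\tau$
to them. There remains exactly one catalyst. We check that there is still a link.

After (W2) or (W3), the two participants form a link. Instruction (W4) changes no
labelled agent. Instruction (W1) affects a link $(x,y)$ only if $y$ is the ready
agent. In that case $x$ is in some $\ptr{u,v,i}$ and $y$ is in $r(v,i)$. The new state
of $y$ has label $v$ and is not ready. If $x$ does not convert it, then it is
$\ptr{v,u,j}$, where $j\ne i$ and $i$ does not beat $j$. Then $j$ beats $i$, so $y$
converts $x$. Thus $(x,y)$ or $(y,x)$ is a link.
\end{proof}

Given a link $(x,y)$ in a regular configuration, with $x$ in $\ptr{u,v,i}$, we can
perform the following two operations. Neither changes a label.
\begin{itemize}
\item \emph{Setting $y$} to any chosen state of $F(r(v,i))$. Apply (W2) to $x$ and $y$
unless $y$ is already ready, then apply (W1) to $y$. Only $y$ and the catalyst are
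affected.
\item \emph{Passing the link} to $(y,w)$, for any labelled agent $w\ne y$, possibly
$w=x$. If $w$ is ready, so that $w\neq x$, first apply (W1) to it. Then set $y$ to
$\ptr{v,v',j}$, where $v'$ is the label of $w$, $j\ne i$, and $j$ beats the tag of $w$
if $w$ is a pointer. Such a $j$ exists because every tag is beaten by two tags. Now
$(y,w)$ is a link. Only $y$, $w$ and the catalyst are affected.
\end{itemize}
By the end of the previous proof, $(x,y)$ or $(y,x)$ is a link after either
operation.

\begin{proposition}\label{prop:live}
Let $n\ge3$. From a regular configuration, any step of $P$ on the labels can be
reproduced by a finite execution.
\end{proposition}

\begin{proof}
Let the step apply $\tau:uv\to u'v'$ to agents $y$ and $w$ with labels $u$ and $v$.
Choose a third labelled agent $x$. By passing the link at most twice, make $(x,y)$ a
link. Pass it to $(y,w)$, and then set $w$ to $\tau^2$. One of $(x,y)$ and $(y,x)$ is
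still a link. If it is $(y,x)$, pass it to $(x,y)$, which does not affect $w$.
Finally set $y$ to $\tau^1$ and apply (W3).
\end{proof}

To conclude, put $\beta=\psi(X)$ and consider any reachable configuration. By
Propositions \ref{prop:start} and \ref{prop:regular}, it can reach a regular
configuration whose labels are reachable from $\iota(X)$ in $P$. If $n\ge3$,
Proposition \ref{prop:live} lets us continue until the labels form a $\beta$-stable
configuration of $P$. If $n=2$, they already do, since they are reachable from
$\{u_{ab},v_{ab}\}$ with $X=\{a,b\}$.

Now set the second agent of a link to its messenger state. By (W4), turn the
catalyst into $h_\beta$ if it is not there already. From then on every label has
output $\beta$, so (W4) never applies again, and (W1) keeps the catalyst in
$h_\beta$. The configuration is $\beta$-stable. By Proposition \ref{prop:fair}, this
proves Theorem \ref{th:sym}(a).

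\section{Conclusion}

The multi-protocols of \cite{BCCKR} can be dispensed with. One game with common
payoffs and unique best responses computes any given semi-linear predicate, and
replacing a protocol by a game costs at most a quadratic number of strategies. A
single symmetric game is strictly weaker, but with tied best responses and one
leader it also computes any given semi-linear predicate.

Several questions remain. Our lower bound uses nondeterministic protocols, and
deterministic ones might be simulated by smaller games. We have not studied
convergence time. For symmetric games, we do not know whether ties can be avoided
in Theorem \ref{th:sym}(a), nor exactly which predicates are computable without a
leader, by one game or by several.

\appendix
\section{Proof of Proposition \ref{prop:fair}}\label{app:fair}

Only finitely many configurations are reachable from $C_0$. Those that occur
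infinitely often in a fair execution therefore form a non-empty set closed under
$\to$. If every reachable configuration can reach a $\beta$-stable one, this set
contains a $\beta$-stable configuration, and the execution stabilizes to $\beta$.

Conversely, let $C$ be reachable from $C_0$. In the graph of configurations, choose
a strongly connected component that is reachable from $C$ and that no arc leaves.
An execution that goes through $C$ to this component, and then visits each of its
configurations infinitely often, is fair. If it stabilizes to $\beta$, all agents
have output $\beta$ throughout the component. Every configuration of the component
is then $\beta$-stable. \hfill$\Box$

\end{document}
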